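\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bx}{\bm{x}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Convergence rate of entropic optimal transport for degenerate and nonsmooth costs}
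\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier, Pegon and Tamanini proved that the entropic transport cost satisfies $v_\eps=v_0+\frac d2\eps\log(1/\eps)+O(\eps)$ when the ground cost is $C^2$ with invertible mixed Hessian. We determine $v_\eps$ to the same accuracy for a larger class of costs, which contains $h(y-x)$ for \emph{every} convex function $h$ on $\R^d$. For compactly supported marginals of finite entropy, $v_\eps$ is within $O(\eps)$ of the value of an unregularized problem, whose cost is corrected by the logarithmic volume of the symmetric sections of $h$. The error bound does not depend on $h$. Under a doubling condition, satisfied by all powers $|z|^p$ with $p>1$ and by all convex polynomials, the correction is an explicit integral against any optimal plan. Both bounds are obtained by conditional resampling. The lower one rests on an entropy inequality for midpoints, derived from a weighted estimate for the heat flow.
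\end{abstract}

\tableofcontents

\section*{Notations}
\begin{tabular}{@{}p{0.17\textwidth}p{0.78\textwidth}@{}}
$B$, $\vol$ & closed Euclidean unit ball of $\R^d$, and Lebesgue measure;\\
$S^\pm$ & supports of the marginals $\mu^\pm$;\\
$\Pi(\mu^-,\mu^+)$ & set of couplings of $\mu^-$ and $\mu^+$;\\
$\Ent(\cdot\,|\,\cdot)$ & relative entropy;\\
$H(\nu)$ & $\int\rho\log\rho$ if $\nu$ has Lebesgue density $\rho$, and $+\infty$ otherwise; for a random variable, $H$ of its law;\\
$\bar z$ & midpoint $(z+z')/2$ of $z$ and $z'$;\\
$\delta_c(\bx,\bx')$ & cross-difference $c(x,y')+c(x',y)-c(x,y)-c(x',y')$ of $\bx=(x,y)$ and $\bx'=(x',y')$;\\
$a\asymp b$ & $a\le Cb$ and $b\le Ca$ for some constant $C$.
\end{tabular}

\section{Introduction}

Let $\mu^-$ and $\mu^+$ be probability measures on $\R^d$ with compact supports $S^\pm$, and let $c$ be a continuous cost on $S^-\times S^+$. For $\eps>0$, the entropic optimal transport problem has value
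\begin{equation}\label{eq:eot}
v_\eps\coloneqq\inf_{\gamma\in\Pi(\mu^-,\mu^+)}\left\{\int c\dd\gamma+\eps\,\Ent(\gamma\,|\,\mu^-\otimes\mu^+)\right\}.
\end{equation}
Dropping the entropy gives the Monge--Kantorovich problem, with value $v_0$. Since $v_\eps$ is the quantity that Sinkhorn's algorithm computes, one would like to know how far it lies from $v_0$.

Carlier, Pegon and Tamanini \cite[Theorem~1.1]{CPT} answered this for bounded densities and for $C^2$ costs that are \emph{infinitesimally twisted}, meaning that $\nabla^2_{xy}c$ is everywhere invertible. They showed that
\begin{equation}\label{eq:cpt}
v_\eps=v_0+\frac d2\,\eps\log(1/\eps)+O(\eps).
\end{equation}
These hypotheses leave out many standard costs. If the supports meet, the only power $|x-y|^p$ that satisfies them is $p=2$. Norms, piecewise linear costs and convex polynomials with a degenerate Hessian are also excluded, and \eqref{eq:cpt} can be false for them.

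\medskip

Our purpose is to find the formula that replaces \eqref{eq:cpt}, with the same remainder, when the cost may be degenerate or nonsmooth. For a convex function $h:\R^d\to\R$ and $\eps>0$, set
\begin{equation}\label{eq:ell}
\begin{gathered}
\omega(z,u)\coloneqq h(z+u)+h(z-u)-2h(z),\\
M_\eps(z)\coloneqq\{u\in B:\omega(z,u)\le\eps\},\qquad
\ell_\eps(z)\coloneqq\log\frac{\vol B}{\vol M_\eps(z)}.
\end{gathered}
\end{equation}
We call $M_\eps(z)$ the \emph{symmetric section} of $h$ at $z$. It is a functional version of the Macbeath regions of a convex body \cite{Mac,BL}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu^\pm$ be probability measures with compact supports and $H(\mu^\pm)<\infty$.
\begin{enumerate}[(i)]
\item Let $c(x,y)=h(y-x)$, where $h:\R^d\to\R$ is any convex function. Then for every $\eps>0$,
\[
\left|\,v_\eps-\inf_{\gamma\in\Pi(\mu^-,\mu^+)}\int\big(c(x,y)+\eps\,\ell_\eps(y-x)\big)\dd\gamma\,\right|\le C\eps .
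\]
The constant $C$ depends only on $d$, on $H(\mu^\pm)$ and on a radius $R$ such that $S^\pm\subseteq RB$. It does not depend on $h$.
\item More generally, let $c$ be a continuous cost that locally has a convex model (Definition~\ref{def:model}). Then the same estimate holds, with $\ell_\eps$ computed in the local models as in \eqref{eq:vhat}, and with a constant that also depends on these models.
\end{enumerate}
\end{theorem}

A cost has a convex model as soon as, in suitable coordinates, $-\nabla^2_{xy}c(x,y)$ is comparable to $D^2h(y-x)$ for some convex $h$. This Hessian may vanish, blow up or be a singular measure. Infinitesimally twisted costs correspond to quadratic $h$, for which $\ell_\eps=\frac d2\log(1/\eps)+O(1)$. Thus (ii) contains \eqref{eq:cpt} (Example~\ref{ex:twist}).

In two broad situations the infimum can be evaluated.

\begin{theorem}\label{thm:explicit}
Let $\mu^\pm$ be as in Theorem~\ref{thm:main} and let $c(x,y)=h(y-x)$ with $h$ convex. Assume one of the following:
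\begin{enumerate}[(a)]
\item $\gamma_0$ is any optimal plan and $h$ is \emph{doubling}, that is, for some $\kappa\ge2$,
\begin{equation}\label{eq:doubling}
\omega(z,2u)\le\kappa\,\omega(z,u)\qquad\text{for all }z,u\in\R^d;
\end{equation}
\item $d=1$ and $\gamma_0$ is the monotone plan.
\end{enumerate}
Then for every $\eps>0$,
\begin{equation}\label{eq:explicit}
\left|\,v_\eps-v_0-\eps\int\ell_\eps(y-x)\dd\gamma_0\,\right|\le C\eps,
\end{equation}
where $C$ depends only on $d$, $R$, $H(\mu^\pm)$ and, in case (a), on $\kappa$.
\end{theorem}

No regularity of the optimal plan or of the potentials is assumed. For $c(x,y)=|x-y|^p$ with $1<p<\infty$, we obtain
\begin{equation}\label{eq:power}
v_\eps=v_0+\frac d2\,\eps\log(1/\eps)+\frac{d(p-2)}2\,\eps\int\log\max\big\{|x-y|,\eps^{1/p}\big\}\dd\gamma_0+O(\eps).
\end{equation}
So mass that moves contributes $d/2$ to the coefficient of $\eps\log(1/\eps)$, and mass that stays in place contributes $d/p$. We also compute this coefficient for every convex polynomial.

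Two examples delimit these statements. Formula \eqref{eq:explicit} can fail at leading order for the Euclidean distance in the plane, so the infimum in Theorem~\ref{thm:main} cannot be restricted to optimal plans (Example~\ref{ex:monge}). And for a strongly convex $h$ of class $C^{1,1}$, the remainder in \eqref{eq:cpt}, divided by $\eps$, need not converge (Example~\ref{ex:nolimit}).

\medskip

The proof of Theorem~\ref{thm:main} uses no dual potentials. We describe a pair $(x,y)$ by its midpoint $w$ and its displacement $z$. We modify a plan by drawing two pairs independently given some observation, and exchanging their targets.

In the \textbf{upper bound}, the observation is $w$ plus a noise spread over a multiple of $M_\eps(z)$. By convexity the exchange costs $O(\eps)$, and the new plan has entropy at most $\int\ell_\eps\dd\gamma+O(1)$.

In the \textbf{lower bound}, the observation is $w$ itself. The exchange replaces two displacements by their average, which lowers the cost. The main point (Proposition~\ref{prop:midpoint}) is that the mean of $\ell_\eps$ at this average is controlled by the entropy of the plan and by the cost that was saved, with a constant independent of $h$.

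Theorem~\ref{thm:explicit}(a) requires in addition a stability estimate. It bounds the volume of the set of points that have two distant, almost optimal destinations (Proposition~\ref{prop:stability}).

\subsection*{Related literature}

The upper bound of \cite{CPT} relies on the block approximation of \cite{CDPS}. Eckstein and Nutz \cite{EN} obtained rates for general divergences and unbounded marginals by quantization. Malamut and Sylvestre \cite{MS} treated marginals of finite entropy, for quadratic and infinitesimally twisted costs, and estimated the two terms of \eqref{eq:eot} separately. Nenna and Pegon \cite{NP} considered several marginals. Their lower bound allows degenerate $C^2$ costs through a signature condition, but it need not match the upper bound.

The coefficient of $\eps$ has been identified under additional regularity assumptions. This was done by Pal \cite{Pal} for smooth costs modelled on the quadratic one, and by Conforti and Tamanini \cite{CT}, Chizat et al.\ \cite{Chi} and Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN} for the quadratic cost. Nenna, Pass, Pegon and Tocquec \cite{NPPT} did so for infinitesimally twisted costs with a regular duality gap and contact set. For the Euclidean distance, see Di Marino and Louet \cite{DL} on the line, and Nutz and Zhong \cite{NZ} for $d\ge2$. The latter find the leading coefficient $(d-1)/2$ and the next term, for Lipschitz densities with disjoint supports. Where they apply, these expansions are more precise than ours, since we do not identify the term of order $\eps$. To our knowledge, matching bounds were not available for general convex costs, nor for $|x-y|^p$ with $p\ne2$ and general overlapping marginals.

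Several ingredients of the proofs have precedents. Peyr\'e, Poon and Tron \cite[\S4.1 and Appendix~B]{PPT} prove an upper bound with coefficient $d/2$ by conditional Gaussian resampling, under a criterion on cross-differences. Our upper bound is a resampling argument of the same kind, with a noise whose shape depends on the displacement. The coordinates $(w,z)$ are those of Minty's trick, used in \cite{MPW,CPT}, and the entropy is disintegrated in these coordinates in \cite{MS}. That recoupling segments where they cross lowers every convex cost is the principle behind rectified flows \cite{LGL}. Lemma~\ref{lem:heat} is proved by the Davies--Gaffney method \cite{Dav}. It is a dual form of the lower bound for the quadratic cost that follows from the dynamic formulation used in \cite{CT,Chi}. For the quadratic cost, estimates related to Proposition~\ref{prop:stability} appear in \cite{CDM,Ford}.

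\subsection*{Structure of the paper}

Section~\ref{sec:models} introduces convex models and gives a differential criterion for them. The two halves of Theorem~\ref{thm:main} are Proposition~\ref{prop:upper} in Section~\ref{sec:upper} and Proposition~\ref{prop:lower} in Section~\ref{sec:lower}. Section~\ref{sec:explicit} contains the stability estimate, the proof of Theorem~\ref{thm:explicit} and the examples.

\section{Convex models of the cost}\label{sec:models}

We begin with elementary facts about the objects in \eqref{eq:ell}. The function $\omega(z,\cdot)$ is even and convex, and it vanishes at $0$. Hence $0\le\omega(z,tu)\le t\,\omega(z,u)$ for $t\in[0,1]$. It follows that $M_\eps(z)$ is a symmetric convex body and that $M_\eps(z)\subseteq M_{t\eps}(z)\subseteq tM_\eps(z)$ for $t\ge1$. In particular,
\begin{equation}\label{eq:scaling}
0\le\ell_\eps(z)-\ell_{t\eps}(z)\le d\log t\qquad(t\ge1).
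\end{equation}
The set $\{(z,u):u\in M_\eps(z)\}$ is closed, so $\ell_\eps$ is Borel. If $h$ is $L_h$-Lipschitz on $z+B$, then $\omega(z,u)\le2L_h|u|$ on $B$, and therefore
\begin{equation}\label{eq:crude}
0\le\ell_\eps(z)\le d\log\max\{1,2L_h/\eps\}.
\end{equation}

We also use the midpoint gap
\[
J(z,z')\coloneqq h(z)+h(z')-2h(\bar z)=\omega\Big(\bar z,\frac{z'-z}2\Big).
\]
Since $\bar z\pm(\xi-\xi')/2$ is the midpoint of $z\pm\xi$ and $z'\mp\xi'$, convexity gives
\begin{equation}\label{eq:mix}
\omega\Big(\bar z,\frac{\xi-\xi'}2\Big)\le J(z,z')+\frac12\,\omega(z,\xi)+\frac12\,\omega(z',\xi').
\end{equation}

Write $w=(x+y)/2$ and $z=y-x$, and define $w',z'$ from $(x',y')$ in the same way. Then $y'-x=\bar z+(w'-w)$ and $y-x'=\bar z-(w'-w)$. For $c(x,y)=h(y-x)$ this gives the identity
\begin{equation}\label{eq:identity}
\delta_c(\bx,\bx')=\omega(\bar z,w'-w)-J(z,z').
\end{equation}
The proof of Theorem~\ref{thm:main} only needs a one-sided version of it.

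\begin{definition}\label{def:model}
Let $A^\pm\subseteq\R^d$. A \emph{convex model} of $c$ on $A^-\times A^+$ consists of a convex function $h:\R^d\to\R$, a number $K\ge1$ and two bi-Lipschitz embeddings $T^\pm:A^\pm\to\R^d$, called charts, with the following property. In the coordinates
\[
w=\tfrac12\big(T^-(x)+T^+(y)\big),\qquad z=T^+(y)-T^-(x),
\]
one has, for all $\bx,\bx'\in A^-\times A^+$,
\begin{equation}\label{eq:model}
\delta_c(\bx,\bx')\le\omega\big(\bar z,K(w'-w)\big)-J(z,z').
\end{equation}
We say that $c$ \emph{locally has a convex model} if every point of $S^-\times S^+$ has a relative neighbourhood $A^-\times A^+$ on which $c$ has a convex model.
\end{definition}

Let $c$ be such a cost. Cutting $S^-$ and $S^+$ into Borel pieces of small diameter, we partition $S^-\times S^+$ into finitely many rectangles $Q_i=A_i^-\times A_i^+$, $1\le i\le N$, each with a model $(h_i,K,T_i^\pm)$. We may use a common $K$, because the right-hand side of \eqref{eq:model} is non-decreasing in $K$. Choose $R,L>0$ so that all the $T_i^\pm$ take values in $RB$ and have $L$-Lipschitz inverses. With $\ell^i_\eps$ the function \eqref{eq:ell} associated with $h_i$, set
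\begin{equation}\label{eq:vhat}
\begin{gathered}
\ell^c_\eps(x,y)\coloneqq\ell^i_\eps\big(T_i^+(y)-T_i^-(x)\big)\quad\text{on }Q_i,\\
\hat v_\eps\coloneqq\inf_{\gamma\in\Pi(\mu^-,\mu^+)}\int(c+\eps\,\ell^c_\eps)\dd\gamma.
\end{gathered}
\end{equation}
Theorem~\ref{thm:main}(ii) asserts that $|v_\eps-\hat v_\eps|\le C\eps$ for any such choice of rectangles and models. We shall prove it with $C$ depending only on $d,N,K,L,R$ and $H(\mu^\pm)$. By \eqref{eq:identity}, part (i) is then the case $N=K=L=1$, with identity charts.

The following criterion is an infinitesimal twist condition relative to $h$.

\begin{proposition}\label{prop:criterion}
Let $\Omega^\pm\subseteq\R^d$ be open and convex, let $c$ be continuous on $\Omega^-\times\Omega^+$, and let $h:\R^d\to\R$ be convex. For $u,v\in\R^d$, consider the distributions
\[
\beta(u,v)\coloneqq-u\cdot\nabla^2_{xy}c(x,y)\,v,\qquad q(u)\coloneqq u\cdot D^2h(y-x)\,u
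\]
on $\Omega^-\times\Omega^+$. Assume that there are $\lambda,\Lambda>0$ such that, for all $u,v$,
\begin{equation}\label{eq:sector}
\beta(u,u)\ge\lambda\,q(u),\qquad\beta(u,v)\le\Lambda\big(q(u)+q(v)\big).
\end{equation}
Then $\frac\lambda4h$ is a convex model of $c$ on $\Omega^-\times\Omega^+$, with identity charts and with $K$ depending only on $\Lambda/\lambda$.
\end{proposition}

\begin{proof}
Let $\eta$ be an even mollifier. Convolution with $\eta\otimes\eta$ preserves \eqref{eq:sector} away from the boundary, with $h*\eta*\eta$ in place of $h$. Since \eqref{eq:model} passes to pointwise limits, we may assume that $c$ and $h$ are smooth.

\textbf{Step 1.} Fix $\bx,\bx'$ and put $a=w'-w$ and $b=(z'-z)/2$, so that $x'-x=a-b$ and $y'-y=a+b$. By bilinearity, \eqref{eq:sector} bounds both $|\beta(a,b)|$ and $|\beta(b,a)|$ by $\Lambda(t\,q(a)+q(b)/t)$, for every $t>0$. Taking $t=4\Lambda/\lambda$ and $\Lambda'=2\Lambda+8\Lambda^2/\lambda$, we get
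\[
\beta(a-b,a+b)\le\Lambda'q(a)+\frac\lambda2\big(q(a)-q(b)\big).
\]
Evaluate this at $(x+s(a-b),y+t(a+b))$ and integrate over $(s,t)\in[0,1]^2$. The left-hand side gives $\delta_c(\bx,\bx')$, and $q(a)-q(b)$ gives the cross-difference of $h(y-x)$. By \eqref{eq:identity} and the substitution $\sigma=t-s$, $\tau=t+s-1$,
\begin{equation}\label{eq:step1}
\begin{gathered}
\delta_c(\bx,\bx')\le\Lambda'A+\frac\lambda2\big(\omega(\bar z,a)-J(z,z')\big),\\
A\coloneqq\frac12\int_{|\sigma|+|\tau|\le1}\partial_\sigma^2g\dd\sigma\dd\tau .
\end{gathered}
\end{equation}
Here $g$ is the convex function $(\sigma,\tau)\mapsto h(\bar z+\sigma a+\tau b)$ minus its tangent plane at the origin.

\textbf{Step 2.} Let $K\ge4$ and $\Sigma=\omega(\bar z,Ka)+J(z,z')$. We claim that $A\le12\Sigma/K$.

We have $g\ge0=g(0,0)$, and $g\le\Sigma$ at $(\pm K,0)$ and $(0,\pm1)$. So $k(r)\coloneqq g(0,1-r)$ is non-increasing on $[0,1]$, with values in $[0,\Sigma]$. For $0<r\le1$ and $r'=r/(2-r)\in[r/2,1]$,
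\[
(\pm Kr/2,\,1-r)=\tfrac r2\,(\pm K,0)+\big(1-\tfrac r2\big)(0,\,1-r').
\]
Hence $g(\pm Kr/2,1-r)\le k(r/2)+r\Sigma/2$. Also $g(r,1-r)+g(-r,1-r)\ge2k(r)$. Comparing $\partial_\sigma g$ at $\sigma=\pm r$ with the difference quotient between $\pm r$ and $\pm Kr/2$, we find
\[
\int_{-r}^r\partial_\sigma^2g(\sigma,1-r)\dd\sigma\le\frac{2\big(k(r/2)-k(r)\big)+r\Sigma}{(K/2-1)\,r}.
\]
For every $r_0\in(0,1)$,
\[
\int_{r_0}^1\frac{k(r/2)-k(r)}r\dd r\le\int_{r_0/2}^{r_0}\frac{k(r)}r\dd r\le\Sigma\log2 .
\]
So the integral of $\partial_\sigma^2g$ over the half $\tau\ge0$ is at most $3\Sigma/(K/2-1)\le12\Sigma/K$. The other half is treated in the same way, and the claim follows.

Finally take $K=\max\{4,96\Lambda'/\lambda\}$. Then $\Lambda'A\le\lambda\Sigma/8$ and $\omega(\bar z,a)\le\omega(\bar z,Ka)/4$. Inserting these in \eqref{eq:step1} gives $\delta_c(\bx,\bx')\le\frac\lambda4\big(\omega(\bar z,Ka)-J(z,z')\big)$.
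\end{proof}

\begin{example}[Infinitesimally twisted costs]\label{ex:twist}
Let $c$ be continuous near $S^-\times S^+$, with $\nabla^2_{xy}c\in L^\infty_{\mathrm{loc}}$. Suppose that near each point there is a constant matrix $P$ such that, almost everywhere,
\[
-u\cdot\nabla^2_{xy}c(x,y)\,Pu\ge|u|^2\qquad\text{for all }u\in\R^d.
\]
A $C^2$ infinitesimally twisted cost satisfies this near $\bx_0$ with $P=-2\,\nabla^2_{xy}c(\bx_0)^{-1}$. In the charts $T^-=\mathrm{id}$ and $T^+=P^{-1}$, Proposition~\ref{prop:criterion} applies with $h=|\cdot|^2/2$. Thus $\ell^c_\eps=\frac d2\log(1/\eps)+O(1)$ uniformly for $\eps\le1$, and Theorem~\ref{thm:main} yields \eqref{eq:cpt}. Continuity of the mixed Hessian is not needed.
\end{example}

\begin{example}[Powers of a Riemannian distance]
Let $c$ be the $p$-th power, $1<p<\infty$, of the distance of a smooth complete metric on $\R^d$. Assume that $S^-\times S^+$ avoids the cut locus. Off the diagonal, $c$ is smooth and infinitesimally twisted. Near a point $(x_0,x_0)$, after a linear change of variables, $c=(z\cdot G(x,y)z)^{p/2}$ with $z=y-x$, $G$ smooth and $G(x_0,x_0)=\mathrm{Id}$. Hence $-\nabla^2_{xy}c=D^2|z|^p+o(|z|^{p-2})$ as $(x,y)\to(x_0,x_0)$ off the diagonal. This pointwise derivative is the distributional one, because $c$ is $C^1$ and $|z|^{p-2}$ is locally integrable. The eigenvalues of $D^2|z|^p$ are comparable to $|z|^{p-2}$, so \eqref{eq:sector} holds near $(x_0,x_0)$ with $h=|\cdot|^p$. Thus $c$ locally has a convex model.
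\end{example}

\section{Upper bound}\label{sec:upper}

In this section and the next, $c$ is a continuous cost that locally has a convex model, and $Q_i,N,K,L,R$ are as in Section~\ref{sec:models}. The upper bound holds for arbitrary compactly supported marginals.

For random variables $U$ and $V$, let $I(U;V)$ be the entropy of their joint law relative to the product of their laws. We use two standard facts \cite[Chapters~3 and~4]{PW}. The first is the data processing inequality: if $U$ and $U'$ are conditionally independent given $V$, then $I(f(U);g(U'))\le I(U;V)$ for all measurable $f,g$. The second is that, for every probability measure $\pi$,
\begin{equation}\label{eq:info}
I(U;V)\le\EE\,\Ent\big(\law(V\,|\,U)\,\big|\,\pi\big).
\end{equation}

\begin{proposition}\label{prop:upper}
For every $\eps>0$,
\[
v_\eps\le\hat v_\eps+\eps\Big(\tfrac12+\log N+d\log\big(2K(R+1)\big)\Big).
\]
\end{proposition}

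\begin{proof}
Let $(X,Y)$ have law $\gamma\in\Pi(\mu^-,\mu^+)$. Let $\iota$ be the index of the rectangle that contains $(X,Y)$. The coordinates $W,Z$ and the objects $\omega,J,M_\eps$ below are those of the model on $Q_\iota$. Given $(X,Y)$, draw $\xi$ uniformly in $M_\eps(Z)$, and put
\[
V\coloneqq\Big(\iota,\;W+\frac\xi{2K}\Big)\in\{1,\dots,N\}\times(R+1)B.
\]
Let $(X',Y',\xi')$ be a conditionally independent copy of $(X,Y,\xi)$ given $V$. By symmetry, $(X,Y')$ and $(X',Y)$ have the same law $\gamma'$, and $\gamma'\in\Pi(\mu^-,\mu^+)$.

The two triples give the same value of $V$. So, almost surely, $(X',Y')\in Q_\iota$, $\xi'\in M_\eps(Z')$ and $K(W'-W)=(\xi-\xi')/2$. By \eqref{eq:model} and \eqref{eq:mix},
\[
\delta_c\big((X,Y),(X',Y')\big)\le\tfrac12\,\omega(Z,\xi)+\tfrac12\,\omega(Z',\xi')\le\eps.
\]
Taking expectations gives $\int c\dd\gamma'\le\int c\dd\gamma+\eps/2$.

Now apply data processing, and then \eqref{eq:info} with $\pi$ uniform on $\{1,\dots,N\}\times(R+1)B$:
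\begin{align*}
\Ent(\gamma'\,|\,\mu^-\otimes\mu^+)=I(X;Y')&\le I\big((X,Y);V\big)
\le\EE\log\frac{N(R+1)^d\vol B}{(2K)^{-d}\vol M_\eps(Z)}\\
&=\int\ell^c_\eps\dd\gamma+\log N+d\log\big(2K(R+1)\big).
\end{align*}
It remains to use $\gamma'$ in \eqref{eq:eot} and to minimize over $\gamma$.
\end{proof}

\section{Lower bound}\label{sec:lower}

\subsection{An entropy inequality for midpoints}

The next proposition says that if a law is spread out, then either the midpoint of two samples has a large symmetric section, or the midpoint gap is large.

\begin{proposition}\label{prop:midpoint}
Let $h:\R^d\to\R$ be convex and $\eps>0$. Let $Z,Z'$ be independent with the same compactly supported law $\nu$. Then
\[
\EE\,\ell_\eps\Big(\frac{Z+Z'}2\Big)\le H(\nu)+\frac1{2\eps}\,\EE J(Z,Z')+\frac14\,\EE|Z-Z'|^2+\log\frac{e\,(8\pi d)^d}{\vol B}.
\]
\end{proposition}

Only the values of $h$ on a large ball enter this statement. Replacing $h$ by the supremum of its supporting affine functions at the points of that ball, we assume in this subsection that $h$ is globally Lipschitz. Put
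\[
g\coloneqq\frac h{2\eps},\qquad f\coloneqq g+\frac{|\cdot|^2}2,\qquad D(z,p)\coloneqq f(z)+f^*(p)-p\cdot z\ge0,
\]
where $f^*$ is the Legendre transform of $f$. We need two properties of the kernel $e^{-D}$.

\begin{lemma}\label{lem:heat}
For every non-negative $a\in L^2(\R^d)$,
\[
\int\Big(\int e^{-D(z,p)}a(z)\dd z\Big)^2\dd p\le(2\pi)^d\int a^2 .
\]
\end{lemma}

\begin{proof}
By approximation and Fatou's lemma, we may take $a$ continuous with compact support. Let $g_0=g$ and $g_t(p)=\min_z\{g(z)+|z-p|^2/(2t)\}$ for $t>0$. Since $g$ is Lipschitz, this Hopf--Lax function is Lipschitz in $(t,p)$ and satisfies $\partial_tg_t+\frac12|\nabla g_t|^2=0$ almost everywhere \cite[\S3.3.2]{Evans}. Moreover $D(z,p)=g(z)+\frac12|z-p|^2-g_1(p)$.

Let $u_t$ be the convolution of $ae^{-g}$ with the centred Gaussian density of covariance $t\,\mathrm{Id}$. Then $\partial_tu_t=\frac12\Delta u_t$ and
\[
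\int e^{-D(z,p)}a(z)\dd z=(2\pi)^{d/2}e^{g_1(p)}u_1(p).
\]
Set $F(t)=\int e^{2g_t}u_t^2$. The function $g_t$ grows at most linearly, while $u_t$ and its derivatives have Gaussian tails. So $F$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1]$, and we may integrate by parts. For almost every $t$,
\[
F'(t)=\int e^{2g_t}\big(-|\nabla g_t|^2u_t^2+u_t\Delta u_t\big)=-\int e^{2g_t}\,|u_t\nabla g_t+\nabla u_t|^2\le0 .
\]
Hence $F(1)\le F(0)=\int a^2$.
\end{proof}

\begin{lemma}\label{lem:polar}
For every $z\in\R^d$,
\[
\int e^{-2D(z,p)}\dd p\ge\frac{\vol B}{e\,(4d)^d}\;e^{\ell_\eps(z)}.
\]
\end{lemma}

\begin{proof}
The set $P=\{p:D(z,p)\le1/2\}$ is closed and convex. It is bounded, because $D(z,p)\ge f(z)-f(z+v)+p\cdot v$ for all $v\in B$. We claim that
\begin{equation}\label{eq:width}
u\notin M_\eps(z)\quad\Longrightarrow\quad(p-p')\cdot u>\tfrac12\ \text{ for some }p,p'\in P.
\end{equation}
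Indeed, for such $u$,
\[
f(z+u)+f(z-u)-2f(z)=\frac{\omega(z,u)}{2\eps}+|u|^2>\frac12 .
\]
Choose $t\in(0,1)$ such that $v=tu$ satisfies $f(z+v)+f(z-v)-2f(z)=1/2$. The mean value theorem for convex functions \cite[\S VI.2.3]{HL} provides $s,s'\in(0,1)$, $p\in\partial f(z+sv)$ and $p'\in\partial f(z-s'v)$ with
\[
p\cdot v=f(z+v)-f(z),\qquad p'\cdot v=f(z)-f(z-v).
\]
Thus $(p-p')\cdot v=1/2$, and $(p-p')\cdot u>1/2$. By convexity $f(z+sv)-f(z)\ge s\,p'\cdot v$, so
\[
D(z,p)=f(z)-f(z+sv)+s\,p\cdot v\le s\,(p-p')\cdot v\le\tfrac12 .
\]
Hence $p\in P$. Replacing $v$ by $-v$ shows that $p'\in P$, and \eqref{eq:width} is proved.

By \eqref{eq:width}, $P$ lies in no hyperplane. John's theorem then gives a point $p_0$ and a centred ellipsoid $\mathcal E$ with $p_0+\mathcal E\subseteq P\subseteq p_0+d\,\mathcal E$. Since $P-P\subseteq2d\,\mathcal E$, \eqref{eq:width} shows that $(4d)^{-1}\mathcal E^\circ\subseteq M_\eps(z)$, where $\mathcal E^\circ$ is the polar ellipsoid. As $\vol\mathcal E\cdot\vol\mathcal E^\circ=(\vol B)^2$, we obtain
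\[
\vol P\cdot\vol M_\eps(z)\ge(4d)^{-d}(\vol B)^2 .
\]
Finally, $e^{-2D(z,\cdot)}\ge e^{-1}$ on $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:midpoint}]
We may assume $H(\nu)<\infty$. Then $\nu$ has a density $\rho$, and $\log\rho\in L^1(\nu)$ because the support is bounded. We have the identity
\[
D(z,p)+D(z',p)=2D(\bar z,p)+j(z,z'),\qquad j(z,z')\coloneqq\frac{J(z,z')}{2\eps}+\frac{|z-z'|^2}4 .
\]
Apply Lemma~\ref{lem:heat} to $a=\sqrt\rho$ and expand the square. Integrating first in $p$, and using Lemma~\ref{lem:polar} at the point $\bar z$, we get
\[
\iint e^{\ell_\eps(\bar z)-j(z,z')}\sqrt{\rho(z)\rho(z')}\dd z\dd z'\le\frac{e\,(8\pi d)^d}{\vol B}.
\]
The left-hand side equals
\[
\EE\exp\Big(\ell_\eps(\bar Z)-j(Z,Z')-\tfrac12\log\rho(Z)-\tfrac12\log\rho(Z')\Big).
\]
Jensen's inequality gives the result.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proposition}\label{prop:lower}
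If $H(\mu^\pm)<\infty$, then for every $\eps>0$,
\[
v_\eps\ge\hat v_\eps-\eps\Big(H(\mu^-)+H(\mu^+)+\log N+d\log(8\pi dRL^2)+2R^2+1\Big).
\]
\end{proposition}

\begin{proof}
Let $\gamma\in\Pi(\mu^-,\mu^+)$ have finite relative entropy. Write $\gamma=\sum_im_i\gamma_i$, where $m_i=\gamma(Q_i)$ and $\gamma_i$ is a probability measure on $Q_i$. Indices with $m_i=0$ are discarded. Since the rectangles are disjoint,
\begin{equation}\label{eq:split}
\begin{aligned}
\sum_im_iH(\gamma_i)&=H(\gamma)-\sum_im_i\log m_i\\
&\le\Ent(\gamma\,|\,\mu^-\otimes\mu^+)+H(\mu^-)+H(\mu^+)+\log N.
\end{aligned}
\end{equation}

Fix $i$. Let $(X,Y)$ have law $\gamma_i$ and let $(W,Z)$ be its coordinates in the model on $Q_i$. The map $(x,y)\mapsto(w,z)$ is the composition of $T_i^-\times T_i^+$ with a linear map of determinant one. So it is injective, and it sends Lebesgue measure on $Q_i$ to a measure with density at most $L^{2d}$. Hence $H(W,Z)\le H(\gamma_i)+2d\log L$.

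Let $\nu_w$ be the law of $Z$ given $W=w$. The chain rule reads $H(W,Z)=H(W)+\EE H(\nu_W)$, and $H(W)\ge-\log\vol(RB)$ because $W\in RB$. Therefore
\begin{equation}\label{eq:conditional}
\EE H(\nu_W)\le H(\gamma_i)+d\log(RL^2)+\log\vol B.
\end{equation}

Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $W$. Let $\gamma_i'$ be the common law of $(X,Y')$ and $(X',Y)$. It has the same marginals as $\gamma_i$, and it is concentrated on $Q_i$ because $Q_i$ is a rectangle. Since $W'=W$, inequality \eqref{eq:model} gives
\begin{equation}\label{eq:saving}
\int c\dd\gamma_i'\le\int c\dd\gamma_i-\tfrac12\,\EE J(Z,Z').
\end{equation}
The displacement of the new pair is
\[
T_i^+(Y')-T_i^-(X)=(W+Z'/2)-(W-Z/2)=\bar Z .
\]
Given $W$, the variables $Z,Z'$ are independent with law $\nu_W$. As $|Z|\le2R$, this implies $\frac14\EE|Z-Z'|^2\le2R^2$. Apply Proposition~\ref{prop:midpoint} conditionally on $W$ and use \eqref{eq:conditional}:
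\[
\int\ell^c_\eps\dd\gamma_i'\le H(\gamma_i)+\frac1{2\eps}\,\EE J(Z,Z')+d\log(8\pi dRL^2)+2R^2+1.
\]
Multiply by $\eps$ and add \eqref{eq:saving}. The terms containing $J$ cancel, and
\[
\int(c+\eps\,\ell^c_\eps)\dd\gamma_i'\le\int c\dd\gamma_i+\eps\Big(H(\gamma_i)+d\log(8\pi dRL^2)+2R^2+1\Big).
\]
The measure $\sum_im_i\gamma_i'$ belongs to $\Pi(\mu^-,\mu^+)$, so it is admissible for $\hat v_\eps$. We conclude by summing over $i$ with weights $m_i$, using \eqref{eq:split}, and minimizing over $\gamma$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove Theorem~\ref{thm:main}.

\section{Quantitative stability and explicit rates}\label{sec:explicit}

From now on $c(x,y)=h(y-x)$ with $h$ convex, and $S^\pm\subseteq RB$. Let $\phi$ and $\psi$ be continuous Kantorovich potentials on $S^-$ and $S^+$ \cite[Chapter~1]{San}, and let $E(x,y)=c(x,y)-\phi(x)-\psi(y)$. Then $E\ge0$ on $S^-\times S^+$, and
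\begin{equation}\label{eq:gap}
\int c\dd\gamma=v_0+\int E\dd\gamma\qquad\text{for all }\gamma\in\Pi(\mu^-,\mu^+).
\end{equation}

\subsection{Quantitative stability for doubling costs}

The doubling condition lets us compare sections with different centres. It plays the role of the engulfing property in the theory of the Monge--Amp\`ere equation \cite{CG}.

\begin{lemma}\label{lem:engulf}
If $h$ satisfies \eqref{eq:doubling}, then for all $z,z',u\in\R^d$ and $\eps>0$,
\begin{gather}
\omega(z,z'-z)\le2\kappa^2J(z,z'),\qquad\omega(z',u)\le\kappa\,\omega(z,u)+2\kappa^3J(z,z'),\label{eq:engulf}\\
\ell_\eps(z')\le\ell_\eps(z)+d\log\big(2\kappa^3(1+J(z,z')/\eps)\big).\label{eq:ellcompare}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting an affine function from $h$ does not change $\omega$, so we may suppose that $h\ge0=h(z)$. For all $u,v$,
\[
\omega(z+v,u)\le h(z+v+u)+h(z+v-u)\le h(z+2v)+\tfrac12h(z+2u)+\tfrac12h(z-2u).
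\]
The right-hand side is at most $\omega(z,2v)+\frac12\omega(z,2u)$. Hence, for all $z,u,v$,
\begin{equation}\label{eq:quasi}
\omega(z+v,u)\le\kappa\big(\omega(z,u)+\omega(z,v)\big).
\end{equation}
With $b=(z'-z)/2$, this gives $\omega(z,2b)\le\kappa\,\omega(\bar z-b,b)\le2\kappa^2\omega(\bar z,b)$, which is the first inequality in \eqref{eq:engulf}. The second follows from \eqref{eq:quasi} with $v=z'-z$. It shows that $M_\eps(z)\subseteq M_{t\eps}(z')$ for $t=2\kappa^3(1+J(z,z')/\eps)$, and \eqref{eq:scaling} then gives \eqref{eq:ellcompare}.
\end{proof}

\begin{proposition}\label{prop:stability}
Let $h$ satisfy \eqref{eq:doubling}. For $0<\eta\le s$, let $F(\eta,s)$ be the set of $x\in S^-$ for which there exist $y,y'\in S^+$ with
\[
E(x,y)\le\eta,\qquad E(x,y')\le\eta,\qquad J(y-x,y'-x)\ge s .
\]
Then $\vol F(\eta,s)\le C\eta/s$, where $C$ depends only on $d$, $\kappa$ and $R$.
\end{proposition}

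\begin{proof}
All constants in this proof depend only on $d,\kappa,R$. By summation over the values $2^ks$, $k\ge0$, it is enough to bound the compact set $F'$ defined in the same way with $s\le J(y-x,y'-x)\le2s$. Let $\Gamma=\{E\le\eta\}\subseteq S^-\times S^+$. Since $c$ and $E$ have the same cross-differences and $E\ge0$,
\begin{equation}\label{eq:monotone}
\delta_c(\bx,\bx')\ge-2\eta\qquad\text{for all }\bx,\bx'\in\Gamma.
\end{equation}

\textbf{Step 1.} We cover $\Gamma$ by sections. To $\bx\in\Gamma$, with coordinates $(w,z)$, attach the set $w+\frac14M_s(z)\subseteq(R+1)B$. By \eqref{eq:crude}, the volumes of these sets have a positive lower bound. So there is a finite maximal family $(\bx_i)$ in $\Gamma$ whose sets are pairwise disjoint. Writing $M_i=M_s(z_i)$, we have
\begin{equation}\label{eq:packing}
\sum_i\vol M_i\le4^d(R+1)^d\vol B.
\end{equation}

Let $x\in F'$, with associated points $y,y'$, and put $z=y-x$, $z'=y'-x$ and $w=(x+y)/2$. By maximality, $w_i-w=(\xi-\xi_i)/4$ for some $i$, some $\xi\in M_s(z)$ and some $\xi_i\in M_i$. By \eqref{eq:monotone}, \eqref{eq:identity} and \eqref{eq:mix},
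\[
J(z,z_i)\le2\eta+\frac12\,\omega\Big(\frac{z+z_i}2,\frac{\xi-\xi_i}2\Big)\le2s+\frac12\big(J(z,z_i)+s\big).
\]
So $J(z,z_i)\le5s$. By \eqref{eq:engulf}, we get $\omega(z_i,u)\le Cs$ for each $u\in\{\xi,\ z-z_i,\ z'-z\}$. These three vectors have norm at most $4R+1$, so they lie in a fixed multiple of $M_i$. Since $x-x_i=(w-w_i)-(z-z_i)/2$, there is a constant $C_1$ such that
\begin{equation}\label{eq:localized}
x-x_i,\quad z-z_i,\quad z'-z_i\ \in\ V_i\coloneqq C_1M_i .
\end{equation}

\textbf{Step 2.} We split the points attached to an index $i$ into boundedly many classes. Let $\|\cdot\|$ be the norm with unit ball $V_i$. Subtracting an affine function from $h$ changes neither $J$ nor $\delta_c$, so suppose that $h\ge0=h(z_i)$. By doubling, $0\le h\le Cs$ on $z_i+3V_i$. Being convex, $h$ is then $C_2s$-Lipschitz for $\|\cdot\|$ on $z_i+2V_i$.

Put $\theta=1/(16C_2)$ and choose a $\theta$-net of $z_i+V_i$, contained in this set, with at most $(1+2/\theta)^d$ points. For two points $\zeta,\zeta'$ of the net, let $G$ be the compact set of $x\in x_i+V_i$ for which there exist $z,z'\in z_i+V_i$ with
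\[
(x,x+z),\,(x,x+z')\in\Gamma,\qquad J(z,z')\ge s,\qquad\|z-\zeta\|\le\theta,\qquad\|z'-\zeta'\|\le\theta .
\]
By \eqref{eq:localized}, these sets cover $F'$ as $i,\zeta,\zeta'$ vary. If $G$ is not empty, then $J(\zeta,\zeta')\ge s-4C_2s\theta=3s/4$.

\textbf{Step 3.} We show that $G$ is thin in the direction $b=(\zeta'-\zeta)/2\in V_i$. Suppose that $x$ and $\tilde x=x+\tau b$ belong to $G$, with $0<\tau\le1$. Let $(z,z')$ and $(\tilde z,\tilde z')$ be associated with them. Apply \eqref{eq:monotone} to $(x,x+z')$ and $(\tilde x,\tilde x+\tilde z)$, then use convexity and the Lipschitz bound:
\begin{align*}
-2\eta&\le h(\tilde z+\tau b)-h(\tilde z)+h(z'-\tau b)-h(z')\\
&\le\tau\big(h(\tilde z+b)-h(\tilde z)+h(z'-b)-h(z')\big)\\
&\le\tau\big(-J(\zeta,\zeta')+4C_2s\theta\big)\le-\tau s/2 .
\end{align*}
Thus $\tau\le4\eta/s$. With $\tau_0=5\eta/s$, the translates $G+k\tau_0b$, for integers $0\le k\le1/\tau_0$, are therefore pairwise disjoint. There are at least $1/\tau_0$ of them, and they lie in $x_i+2V_i$. Hence
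\[
\vol G\le\frac{5\eta}s\,(2C_1)^d\vol M_i .
\]
Summing over $\zeta,\zeta'$ and $i$, and using \eqref{eq:packing}, completes the proof.
\end{proof}

\subsection{Proof of the explicit formula}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
In both cases $\gamma_0$ is optimal, because the monotone plan on the line is optimal for every convex function of $y-x$ \cite[Theorem~2.9]{San}. So $\hat v_\eps\le v_0+\eps\int\ell_\eps(y-x)\dd\gamma_0$. By Theorem~\ref{thm:main}, it remains to prove the reverse inequality up to $C\eps$.

\textbf{Case (a).} Consider the continuous function on $S^-$ given by
\[
\Theta(x)\coloneqq\max_{y,y'\in S^+}\frac{J(y-x,y'-x)/\eps}{\big(1+(E(x,y)+E(x,y'))/\eps\big)^2}.
\]
Suppose that $\Theta(x)\ge t\ge2$. Take maximizers $y,y'$ and the integer $k\ge0$ with
\[
2^k\le1+\big(E(x,y)+E(x,y')\big)/\eps<2^{k+1}.
\]
Then $x\in F(2^{k+1}\eps,4^kt\eps)$. Summing Proposition~\ref{prop:stability} over $k$ gives $\vol\{\Theta\ge t\}\le C/t$. Hence $\int_{S^-}(1+\Theta)^{1/2}\dd x\le C$, uniformly in $\eps$. By Jensen's inequality,
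\begin{equation}\label{eq:theta}
\frac12\int\log(1+\Theta)\dd\mu^-\le H(\mu^-)+\log\int_{S^-}(1+\Theta)^{1/2}\dd x\le H(\mu^-)+C.
\end{equation}

Let $\gamma\in\Pi(\mu^-,\mu^+)$. Choose random variables such that $(X,Y)$ has law $\gamma$ and $(X,Y_0)$ has law $\gamma_0$. By \eqref{eq:gap}, $E(X,Y_0)=0$ almost surely. Therefore
\[
1+J(Y-X,Y_0-X)/\eps\le\big(1+\Theta(X)\big)\big(1+E(X,Y)/\eps\big)^2 .
\]
Insert this in \eqref{eq:ellcompare}, and use $2d\log(1+t)\le t+C$ for $t\ge0$:
\[
\ell_\eps(Y_0-X)\le\ell_\eps(Y-X)+\frac{E(X,Y)}\eps+d\log\big(1+\Theta(X)\big)+C.
\]
Taking expectations and using \eqref{eq:gap} and \eqref{eq:theta}, we get
\[
v_0+\eps\int\ell_\eps(y-x)\dd\gamma_0\le\int\big(c+\eps\,\ell_\eps(y-x)\big)\dd\gamma+\eps\big(2dH(\mu^-)+C\big).
\]
Minimizing over $\gamma$ settles this case.

\textbf{Case (b).} Pr\'ekopa's theorem states that marginals of log-concave functions are log-concave. It shows that
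\[
h_\eps(z)\coloneqq-\eps\log\left(\frac1{\vol B}\int_B\exp\Big(-\frac{h(z+u)+h(z-u)}{2\eps}\Big)\dd u\right)
\]
is convex. Moreover,
\[
\int_Be^{-\omega(z,u)/(2\eps)}\dd u=\frac12\int_0^\infty e^{-t/2}\vol M_{t\eps}(z)\dd t\asymp\vol M_\eps(z)
\]
by \eqref{eq:scaling}, with constants independent of $h$, $z$ and $\eps$. Thus $|h_\eps-h-\eps\ell_\eps|\le C\eps$. The monotone plan is optimal for $h_\eps(y-x)$, so
\[
\hat v_\eps\ge\int h_\eps(y-x)\dd\gamma_0-C\eps\ge v_0+\eps\int\ell_\eps(y-x)\dd\gamma_0-2C\eps.\qedhere
\]
\end{proof}

The two terms of \eqref{eq:eot} can now be separated, as was done in \cite{MS} for non-degenerate costs.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:explicit}, the minimizer $\gamma_\eps$ of \eqref{eq:eot} satisfies
\[
\int c\dd\gamma_\eps=v_0+O(\eps),\qquad\Ent(\gamma_\eps\,|\,\mu^-\otimes\mu^+)=\int\ell_\eps(y-x)\dd\gamma_0+O(1).
\]
\end{corollary}

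\begin{proof}
Using $\gamma_\eps$ as a competitor for $v_{2\eps}$ gives $v_0\le\int c\dd\gamma_\eps\le2v_\eps-v_{2\eps}$. By \eqref{eq:explicit} and \eqref{eq:scaling}, the right-hand side is $v_0+O(\eps)$. The second estimate follows from the first and \eqref{eq:explicit}.
\end{proof}

\subsection{Power costs and convex polynomials}

In the next two corollaries, $\mu^\pm$ are compactly supported with finite entropy, and $\gamma_0$ is an optimal plan.

\begin{corollary}\label{cor:power}
Let $c(x,y)=|x-y|^p$ with $1<p<\infty$, and let $m=\gamma_0(\{x=y\})$. Then \eqref{eq:power} holds for $\eps\le1$, and
\[
\lim_{\eps\to0}\frac{v_\eps-v_0}{\eps\log(1/\eps)}=\frac d2\,(1-m)+\frac dp\,m .
\]
For $p\ne2$, the expansion \eqref{eq:cpt} holds if and only if $\log|x-y|\in L^1(\gamma_0)$.
\end{corollary}

\begin{proof}
For $u\ne0$ we have $\omega(z,u)\asymp(|z|+|u|)^{p-2}|u|^2$. This follows from Taylor's formula when $|u|\le|z|/2$, and otherwise from homogeneity, compactness and strict convexity. So $h$ is doubling. Moreover, $\{\omega(z,\cdot)\le\eps\}$ lies between two centred balls with radii comparable to
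\[
\eps^{1/2}\max\{|z|,\eps^{1/p}\}^{1-p/2}.
\]
This radius is bounded for $|z|\le2R$ and $\eps\le1$, so intersecting with $B$ changes the volume by a bounded factor. Theorem~\ref{thm:explicit} now gives \eqref{eq:power}. The limit follows by dominated convergence, and the last assertion by monotone convergence.
\end{proof}

\begin{remark}
Consider the Sinkhorn divergence
\[
v_\eps(\mu^-,\mu^+)-\tfrac12v_\eps(\mu^-,\mu^-)-\tfrac12v_\eps(\mu^+,\mu^+).
\]
By Corollary~\ref{cor:power}, it differs from $v_0$ by $\big((\frac d2-\frac dp)(1-m)+o(1)\big)\eps\log(1/\eps)$. If $\mu^-\ne\mu^+$, then $m<1$. In that case the cancellation of the logarithmic term observed in \cite{CPT} takes place only for $p=2$.
\end{remark}

Now let $h$ be a convex polynomial. For $z\in\R^d$ and integers $k\ge2$, put
\[
V_k(z)\coloneqq\{u:\omega(z,tu)=O(|t|^k)\text{ as }t\to0\}.
\]
By convexity these are linear subspaces. They decrease from $V_2(z)=\R^d$ and are eventually constant. Define
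\[
\alpha(z)\coloneqq\sum_{k\ge2}\frac{\dim V_k(z)-\dim V_{k+1}(z)}k .
\]

\begin{corollary}
If $c(x,y)=h(y-x)$ with $h$ a convex polynomial, then \eqref{eq:explicit} holds and
\[
\lim_{\eps\to0}\frac{v_\eps-v_0}{\eps\log(1/\eps)}=\int\alpha(y-x)\dd\gamma_0 .
\]
\end{corollary}

\begin{proof}
The function $t\mapsto\omega(z,tu)$ is a polynomial of bounded degree, non-negative and non-decreasing on $[0,\infty)$. On polynomials of bounded degree, the uniform norms over $[0,1]$ and $[0,2]$ are equivalent. So $h$ is doubling. By \eqref{eq:crude} and dominated convergence, it suffices to show that $\vol M_\eps(z)\asymp\eps^{\alpha(z)}$ as $\eps\to0$, for each fixed $z$. This is essentially Schulz's normal form \cite{Sch}, and we recall the argument.

The convex function $\omega(z,\cdot)$ vanishes on $\bigcap_kV_k$, so it is invariant under translations by this subspace. Passing to the orthogonal complement, we may assume that the subspace is trivial. Write $V_k=V_{k+1}\oplus U_k$, and let $A_\eps$ act on $U_k$ as multiplication by $\eps^{1/k}$. Then $\det A_\eps=\eps^{\alpha(z)}$.

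By convexity, $q_\eps(u)\coloneqq\omega(z,A_\eps u)/\eps$ stays bounded as $\eps\to0$, for each $u$. It is a finite sum of polynomials in $u$ multiplied by powers of $\eps$, so no negative power occurs. Hence $q_\eps$ converges locally uniformly to an even convex polynomial $q\ge0$, and $q(A_tu)=t\,q(u)$.

The zero set of $q$ is convex and contains the line through each of its points, so it is a subspace. It is invariant under the $A_t$, so it is the sum of its intersections with the $U_k$. But for $u\in U_k\setminus\{0\}$ we have $q(u)=\lim_{t\downarrow0}t^{-k}\omega(z,tu)>0$. So $q$ vanishes only at $0$. For small $\eps$, the convex set $\{q_\eps\le1\}$ therefore lies between two fixed balls, and $M_\eps(z)=A_\eps\{q_\eps\le1\}$ has volume comparable to $\eps^{\alpha(z)}$.
\end{proof}

\subsection{Sharpness}

\begin{example}[The distance cost]\label{ex:monge}
For $h(z)=|z|$, the set $\{\omega(z,\cdot)\le\eps\}$ is the ellipsoid of revolution with foci $\pm z$. Its semi-axes are $|z|+\eps/2$ and $(\eps|z|+\eps^2/4)^{1/2}$. For bounded $z$ and $\eps\le1$, this gives
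\begin{equation}\label{eq:mongeell}
\ell_\eps(z)=\frac{d-1}2\log\frac1\eps+\frac{d+1}2\log\frac1{|z|+\eps}+O(1).
\end{equation}
For disjoint supports, Theorem~\ref{thm:main} yields $v_\eps=v_0+\frac{d-1}2\eps\log(1/\eps)+O(\eps)$, in agreement with \cite{NZ}. We now show that \eqref{eq:explicit} can fail for every optimal plan when the supports overlap.

Let $d=2$. For each $n\ge1$ and each dyadic interval $I\subseteq[0,1]$ of length $2^{-n}$, choose an open subinterval of $I$ of relative length $1/(4n^2)$. Let $O$ be the union of these subintervals and let $O'=[0,1]\setminus O$. Then $m\coloneqq\vol O'\ge1-\pi^2/24>0$. Let $\mu^-$ and $\mu^+$ be Lebesgue measure restricted, respectively, to
\[
([0,1]\times O)\cup([1,2]\times O')\qquad\text{and}\qquad([2,3]\times O)\cup([1,2]\times O').
\]
Every plan satisfies $\int|y-x|\dd\gamma\ge\int(y_1-x_1)\dd\gamma=2(1-m)$. Equality is attained by translating $[0,1]\times O$ and fixing the rest. So optimal plans satisfy $y_2=x_2$ and $y_1\ge x_1$ almost everywhere. The two marginals agree on $\R\times O'$, hence the mass in that set does not move, and the rest moves by at least $1$. By \eqref{eq:mongeell}, every optimal plan satisfies
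\[
\int\ell_\eps(y-x)\dd\gamma_0=\Big(\frac12+\frac32\,m\Big)\log(1/\eps)+O(1).
\]

Now take $n=\lceil\log_2(1/\eps)\rceil$. On each strip $\R\times I$, with $I$ dyadic of length $2^{-n}$, the two marginals have the same mass. Couple them so that the first coordinates are matched monotonically. After normalization, these coordinates have densities at most $1$. Their distribution functions satisfy $F^-\ge F^+$, and on $[1,2]$,
\[
F^--F^+=\frac{\vol(O\cap I)}{\vol I}\ge\frac1{4n^2}.
\]
For a matched pair we have $F^-(x_1)=F^+(y_1)$, and $[x_1,y_1]$ contains some $t\in[1,2]$. So $y_1-x_1\ge F^-(t)-F^+(t)\ge1/(4n^2)$. Also $|y_2-x_2|\le2^{-n}$. The cost of this plan therefore exceeds $v_0$ by at most $2n^24^{-n}=O(\eps)$, and $\ell_\eps\le\frac12\log(1/\eps)+O(\log n)$ almost everywhere for it. Since $\ell_\eps\ge\frac12\log(1/\eps)-C$ for all bounded displacements, Theorem~\ref{thm:main} gives
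\[
v_\eps=v_0+\frac12\,\eps\log(1/\eps)+O\big(\eps\log\log(1/\eps)\big).
\]
The true coefficient is thus $\frac12$, whereas optimal plans would give $\frac12+\frac32m$.
\end{example}

\begin{example}[The term of order $\eps$ need not have a coefficient]\label{ex:nolimit}
Let $d=1$ and let $\mu^\pm$ be Lebesgue measure on $[0,1]$. Put $r_n=2^{-n^2}$. Let $a_n=1$ for even $n$ and $a_n=\Lambda>1$ for odd $n$. Let $h$ be the even $C^{1,1}$ function with $h(0)=0$, $h''=a_n$ on $(r_{n+1},r_n)$ for $n\ge0$, and $h''=1$ on $(1,\infty)$. It is strongly convex, and \eqref{eq:cpt} holds by Example~\ref{ex:twist}.

For $\eps_n=2h(r_n)$ we have $\eps_n\sim a_nr_n^2$ and $M_{\eps_n}(0)=[-r_n,r_n]$. Hence
\[
\ell_{\eps_n}(0)=\tfrac12\log(1/\eps_n)+\tfrac12\log a_n+o(1).
\]
By Theorem~\ref{thm:explicit}(b), $|v_\eps-v_0-\eps\,\ell_\eps(0)|\le C\eps$ with $C$ independent of $\Lambda$. If $\log\Lambda>4C$, the bounded function $(v_\eps-v_0)/\eps-\frac12\log(1/\eps)$ has no limit as $\eps\to0$.
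\end{example}

\end{document}
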